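# Cox regression analysis for distorted covariates when the confounder is not observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider censored survival data in which some covariates are recorded once, after distortion by a confounder that is never observed. No replicates, instruments or validation data are available. Assuming only that the distortion vanishes on average, we determine the exact identified set of the Cox regression parameters for any number of bounded covariates. With one distorted covariate, the parameters are identified under the same rank condition as without distortion, and so is an unknown monotone relative risk function. Estimation under this assumption is necessarily slow: in a randomized trial the minimax rate is $\exp\{-\Theta(\log n/\log\log n)\}$. If the distortion is an independent multiplicative factor, we construct a $\sqrt n$-consistent and asymptotically normal estimator. It allows any bounded positive distorting function of any number of hidden confounders and requires no smoothness.

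## 1. Introduction

Many covariates reach the analyst only after being rescaled by something else. A serum marker varies with body configuration, a sequencing measurement varies with library size, and a survey item may be multiplied by noise to protect confidentiality (Hwang, 1986). Şentürk & Müller (2005) described such data by $\tilde X=\phi(U)X$, where $U$ is an observed confounder and $\phi$ is an unknown function with $E\{\phi(U)\}=1$. Cui et al. (2009) estimated $\phi$ by smoothing and divided it out, and Delaigle, Hall, & Zhou (2016) treated nonparametric regression. Liu, Wu, Zhang, & Zhou (2020) brought the approach to the Cox (1972) model. They required a scalar observed $U$, a twice differentiable $\phi$ and $E(X)\ne0$. They left open the theory for several confounders and for weaker assumptions on the distortion.

All these methods presume that the source of the distortion has been measured. When it has not, the problem is one of measurement error, and the usual corrections for the Cox model need outside information. This may be a known error law (Nakamura, 1992), replicates (Huang & Wang, 2000), a validation set (Hu & Lin, 2002) or calibration summaries (Sondhi, 2026). Multiplicative deconvolution with an unknown error law also uses an additional sample (Johannes & Siebel, 2026).

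Identification without outside information is known for independent additive errors in several models (Schennach & Hu, 2013; Bertrand, Van Keilegom, & Legrand, 2019; Gassiat, Le Corff, & Lehéricy, 2022). For errors that are only centred, Hu & Schennach (2008) use an instrument. The closest work to ours is Hu, Schennach, & Shiu (2022), who dispense with the instrument in monotone regression with an additive response error. In the Cox model, however, the response is censored and is seen only through an unknown transformation, the cumulative baseline hazard. Frailty theory identifies this transformation when the hidden risk is independent of an observed regressor (Elbers & Ridder, 1982; Horowitz, 1999), and here no such regressor need exist.

In this paper we ask which assumptions of covariate-adjusted Cox regression are actually needed. There are three findings.

First, for identification it is enough that the distortion vanishes on average. It may be non-multiplicative and heteroscedastic, and its higher moments may depend on the outcome. The reason is a rigidity property of Laplace transforms: the curve traced by the survival probability and the survivors' covariate mean determines its own time scale.

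Second, that assumption alone does not allow any polynomial rate of convergence.

Third, an independent multiplicative factor allows the rate $n^{-1/2}$, although neither the confounder nor the law of the factor is known. The problem looks like blind deconvolution, but its infinite system of moment equations is well posed.

Section 2 describes the model and two estimators, Section 3 states the results, and Section 4 discusses their limits. The conditions are collected in Appendix A and the proofs in Appendix B.

## 2. Cox regression with a hidden contamination structure

### 2.1 Model, data and contamination structures

Let $T$ and $C$ be the survival and censoring times, and let $\tau$ be the end of follow-up. Put $\tilde T=\min(T,C)$, $\Delta=I(T\le C)$ and $Y(t)=I(\tilde T\ge t)$. The covariate $Z\in\mathbb R^p$ is measured exactly and may be absent, while $X\in\mathbb R^q$ is distorted. Write $V=(Z^{\rm T},X^{\rm T})^{\rm T}$ and $\theta=(\beta^{\rm T},\gamma^{\rm T})^{\rm T}$. The model is

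$$P(T>t\mid V)=\exp\{-\Lambda_0(t)\rho\},\qquad \rho=\exp(\theta_0^{\rm T}V).\tag{1}$$

We observe $n$ independent copies of $O=(\tilde T,\Delta,Z,\tilde X)$. The *mean-preserving structure* requires only that $\tilde X$ be integrable with

$$E(\tilde X\mid X,Z,T,C)=X.\tag{2}$$

The *multiplicative structure* is the special case

$$\tilde X=\phi(U)X,\qquad \phi(U)>0,\qquad E\{\phi(U)\}=1,\tag{3}$$

where $U$ is independent of $(X,Z,T,C)$. The confounder $U$ takes values in an arbitrary space and is not observed. For $q>1$ the factor is common to all coordinates, as a library size would be.

### 2.2 Minimum-distance method

Assume (2), with censoring independent of $(T,V)$. For a candidate law $F$ of $v=(z^{\rm T},x^{\rm T})^{\rm T}$, define

$$m(t,s;\theta,F,\Lambda)=\int\binom1x\exp\{s^{\rm T}z-\Lambda(t)e^{\theta^{\rm T}v}\}\,dF(v).$$

Its true value $m_0(t,s)$ is estimated by

$$\hat m(t,s)=\hat S(t)\sum_{i=1}^nY_i(t)\binom1{\tilde X_i}e^{s^{\rm T}Z_i}\Big/\sum_{i=1}^nY_i(t),$$

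where $-\log\hat S$ is the Nelson–Aalen estimator and $0/0=0$. Let $\mathcal M$ consist of the triples with $|\theta|\le B_1$, $F$ supported in $\{|v|\le B_1\}$, and $\Lambda$ a continuous cumulative hazard with $\Lambda(\tau)\le B_1$. We obtain $\check\theta$ by minimizing $\sup_{t\le\tau,|s|\le1}|\hat m-m|$ to within $1/n$, over $\mathcal M$ or a stated subclass.

### 2.3 Moment-calibration method

Now assume (3). The direction $\omega=\tilde X/|\tilde X|=X/|X|$ is observed exactly; set $\omega=0$ when $X=0$. Define

$$A=\frac{|X|}{E|X|},\qquad \alpha_0=\gamma_0E|X|,\qquad \mu_j^\circ=E(A^j),\qquad w_j=\frac{|\tilde X|^j}{E|\tilde X|^j},$$

with $A^0=w_0=1$. Normalizing by $E|X|$, as in Delaigle, Hall, & Zhou (2016), permits $E(X)=0$.

We have $E(\mu^\circ_jw_j\mid X,Z,T,C)=A^j$, whatever the law of the distortion. We therefore treat the unknown moments as parameters. Let $\mu_0=\mu_1=1$ and

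$$\vartheta=(\beta,\alpha,\mu_2,\mu_3,\ldots)\in\Theta=\mathcal B\times\prod_{j\ge2}[1/2,B^j],\qquad g_j=\sum_{k\ge0}\frac{(\alpha^{\rm T}\omega)^k}{k!}\mu_{j+k}w_{j+k}.$$

At the true value $\vartheta_0$, $g_j$ is conditionally unbiased for $A^j\exp(\gamma_0^{\rm T}X)$. Corrections of this kind are familiar when the error moments are known or estimated from other data (Stefanski, 1989; Iturria, Carroll, & Firth, 1999). Here the survival data must supply all of them.

For subject $i$, put $\hat w_{ij}=|\tilde X_i|^j/(n^{-1}\sum_l|\tilde X_l|^j)$, and form $\hat g_{ij}$ from these weights. For $y=(t,z,\omega)$, let $H(y)\in\ell^2$ list all monomials $y^{\mathbf k}/\sqrt{\mathbf k!}$, so that $\langle H(y),H(y')\rangle=\exp(y^{\rm T}y')$. Comparing each failure with its risk set gives, for $j\ge0$,

$$\hat\Psi_j(\vartheta)=\frac1{n^2}\sum_{i,l}\Delta_iY_l(\tilde T_i)e^{\beta^{\rm T}Z_l}\Big\{\mu_j\hat w_{ij}\hat g_{l0}H(\tilde T_i,Z_i,\omega_i)-\hat g_{lj}H(\tilde T_i,Z_l,\omega_l)\Big\}.\tag{4}$$

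Let $\hat\vartheta$ minimize, to within $o_p(n^{-1/2})$ over $\Theta$, the criterion

$$\|\hat\Psi(\vartheta)\|=\Big\{\sum_{j\ge0}R^{-2j}\|\hat\Psi_j(\vartheta)\|_{\ell^2}^2\Big\}^{1/2}.\tag{5}$$

The estimator $\hat\theta$ consists of $\hat\beta$ and $\hat\gamma=\hat\alpha/(n^{-1}\sum_i|\tilde X_i|)$.

### 2.4 Tuning parameter selection

No bandwidth is involved, and $\mathcal B$, $B$ and $R$ do not change with $n$. The constant $R$ must be large enough and must avoid a discrete set. A draw from a continuous distribution avoids that set with probability one.

The sums over $j$ and $k$ may be cut at any $J_n$ with $J_n/\log n\to\infty$. By the deterministic bounds in the proof of Lemma 4, this changes (5) uniformly by $O\{(B/R)^{J_n}\}=o(n^{-1/2})$.

## 3. Identification and asymptotic properties

Call a parameter value *compatible* if it belongs to a specification that satisfies (1), (2), C1 and C2 and produces the true law of $O$. Let

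$$\Gamma={\rm Var}\{E(V\mid\rho,Z)\}.$$

**Theorem 1.** *Assume (1), (2) and conditions C1–C2 of Appendix A.*

*(i) The set of compatible regression parameters is exactly $\theta_0+\ker\Gamma$, and $\Lambda_0$ is identified on $[0,\tau]$ up to a constant factor. If $\Gamma$ is nonsingular, then $\theta_0$ and $\Lambda_0$ are identified.*

*(ii) If $q=1$, then $\theta_0$ and $\Lambda_0$ are identified within the class of all specifications with nonsingular ${\rm Var}(V)$.*

*(iii) Let $q=1$, and replace $\rho$ in (1) by $r(X,Z)$, where $r$ is unknown, positive, continuous and strictly monotone in its first argument. Then the law of $V$ is identified. Moreover $r$, on the support of $V$, and $\Lambda_0$ are identified up to reciprocal constants.*

The rank condition in (ii) is the one needed without any distortion. For $q>1$, $\Gamma$ is the matrix of sliced inverse regression (Li, 1991). In the absence of $Z$, it is nonsingular when the curve $E(X\mid\rho)$ lies in no hyperplane. This holds, for example, when $X$ is uniform on the unit square and $\gamma_0=(1,2)^{\rm T}$, and it fails for elliptical designs. In the singular case the data cannot exclude a collinear true covariate.

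The next theorem gives the cost of assuming only (2). Fix $B_1\ge100$. Let $\mathcal M_1\subset\mathcal M$ describe two-arm trials in which $p=q=1$, $Z$ is Bernoulli$(1/2)$ and independent of $X$, and each of $|\beta|$, $|\gamma|$, ${\rm Var}(X)$ and $\Lambda(\tau)$ is at least $1/B_1$.

Let $\mathcal P$ contain all specifications satisfying (1), (2) and C1–C3 whose triple lies in $\mathcal M_1$ and for which $E(\tilde X^2)\le B_1$ and $P(C=\tau)\ge1/B_1$. Write $\delta_n(c)=\exp(-c\log n/\log\log n)$.

**Theorem 2.** *(i) Assume (1), (2) and C1–C3. If $\Gamma$ is nonsingular and the true triple lies in $\mathcal M$, then $\check\theta$ converges in probability to $\theta_0$.*

*(ii) Let $\check\gamma$ be computed over $\mathcal M_1$. There are constants $c_1,c_2>0$ such that*

$$\sup_{\mathcal P}P\{|\check\gamma-\gamma_0|>\delta_n(c_1)\}\to0,\qquad \liminf_{n\to\infty}\ \inf_{\gamma_n}\ \sup_{\mathcal P}P\{|\gamma_n-\gamma_0|>\delta_n(c_2)\}\ge\frac12,$$

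*where the infimum is over all estimators.*

The distortions in the lower bound have the form $\tilde X=\xi X$, with $1/4\le\xi\le9/2$ and $E(\xi\mid X,Z,T,C)=1$. Strengthening this mean independence to independence restores the parametric rate.

**Theorem 3.** *Assume (1), (3), C1–C2 and C4–C6, and let $\kappa$ be the constant in C5. For every $R>\kappa B$ outside a discrete set, $\hat\theta$ is asymptotically linear and*

$$\sqrt n(\hat\theta-\theta_0)\stackrel d\longrightarrow N(0,\Sigma),$$

*where $\Sigma$ is the covariance matrix of the influence function (13).*

Every bounded measurable $\phi$ has $\kappa=1$. By Politis & Romano (1994), subsampling consistently estimates the limit law for any subsample size $n'$ with $n'\to\infty$ and $n'/n\to0$.

## 4. Conclusion

The assumptions of covariate-adjusted Cox regression play separate roles. The mean condition gives identification, and the independent multiplicative form gives the parametric rate. Observing the confounder and assuming a smooth distorting function are needed for neither.

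Three limitations should be noted. First, our proofs need bounded covariates, and censoring may depend on $Z$ but not on $X$. Liu et al. (2020) impose neither restriction. The censoring restriction cannot be removed from Theorem 1. To see this, take no $Z$, a constant baseline hazard $\lambda$, and censoring hazard $K-\lambda e^{\gamma X}$ before $\tau$. Let $X=x_0\pm s$ with equal probabilities, and let $\tilde X$ take two fixed values and satisfy (2). The observed law then depends on $(\lambda,\gamma,s)$ only through $\lambda E(e^{\gamma X})$ and $s\tanh(\gamma s)$.

Second, the lower bound in Theorem 2 applies to every class containing $\mathcal P$, but the matching upper bound is proved only for the randomized design.

Third, Theorem 3 excludes $\gamma_0=0$ and lognormal factors, and it makes no efficiency claim. We have not studied finite-sample behaviour. When the confounder is observed and acts smoothly, a method that uses it may be much more precise.

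## Appendix A: Regularity conditions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_j$ for the $L^j$ norm. The letter $K$ denotes a finite constant that may change between occurrences.

- **C1.** (Boundedness). $V$ is bounded, $\Lambda_0$ is continuous, $\Lambda_0(0)=0$ and $0<\Lambda_0(\tau)<\infty$.
- **C2.** (Censoring). $C\le\tau$, $C$ is independent of $(T,X)$ given $Z$, and $P(C=\tau\mid Z)$ is bounded away from zero.
- **C3.** $C$ is independent of $(T,V)$, and $E|\tilde X|^2<\infty$.
- **C4.** (Design). ${\rm Var}(V)$ is nonsingular, $d^{\rm T}X$ has infinite support for every $d\ne0$, and $P(\gamma_0^{\rm T}X=0,X\ne0)=0$. At the points of the support of $X$ farthest from the origin, $\gamma_0^{\rm T}x$ takes finitely many values, none of them zero.
- **C5.** (Distortion). $\phi(U)$ has all moments, and $\kappa=\limsup_{j\to\infty}\|\phi(U)\|_{2j}/\|\phi(U)\|_j<\infty$.
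- **C6.** (Parameter set). $\mathcal B$ is compact and convex with $(\beta_0,\alpha_0)$ in its interior, and $B>a_*={\rm ess\,sup}\,A$.

For $q=1$, C4 says only that ${\rm Var}(V)$ is nonsingular, $X$ has infinite support and $\gamma_0\ne0$. Besides bounded factors, C5 covers gamma and Weibull factors.

## Appendix B: Proofs

We use four classical facts about entire functions. Write $M(r,f)=\max_{|u|=r}|f(u)|$.

- **F1.** (Pólya, 1926). If $f(0)=0$, then $M(2r,G\circ f)\ge M\{c_0M(r,f),G\}$ for an absolute constant $c_0>0$. If $f$ is transcendental and $G\circ f$ has finite order, then $G$ has order zero.
- **F2.** (Wiman; see Boas, 1954, Ch. 3). A nonconstant $G$ of order below $1/2$ satisfies $\limsup_{r\to\infty}\min_{|u|=r}|G(u)|=\infty$. It is therefore unbounded on every unbounded connected set.
- **F3.** (Boas, 1954, Ch. 6). If $\log^+M(r,f)=o(r)$ and $f$ is bounded on a line, then $f$ is constant.
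- **F4.** (Krein; see de Branges, 1968, Ch. 1). Suppose $f\not\equiv0$ is a quotient of bounded holomorphic functions in each of the half-planes ${\rm Re}\,u>0$ and ${\rm Re}\,u<0$. Then $\limsup_{r\to\infty}r^{-1}\log M(r,f)=\max_\pm\limsup_{r\to\infty}r^{-1}\log|f(\pm r)|$.

Call a pair $(\rho,X)$ *admissible* if $X$ and $\log\rho$ are bounded and $a^{\rm T}X=\psi(\rho)$ for some vector $a$ and some continuous strictly increasing $\psi$. Put

$$\Phi(u)=E\Big\{\binom1Xe^{-u\rho}\Big\},$$

and let $L$ be its first coordinate. Then $\Phi$ is entire, of exponential type, and bounded on every right half-plane. Bars indicate the same objects for a second pair. The function $h=\bar L^{-1}\circ L$ is a real-analytic increasing bijection of $\mathbb R$, with $h(0)=0$ and $h'>0$.

**Lemma 1.** *If two admissible pairs satisfy $\Phi=\bar\Phi\circ h$ on an interval $[0,u_0]$ with $u_0>0$, then $h(u)=cu$ for some $c>0$.*

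*Proof.* **Step 1: a common outer factor.** We construct entire maps $G:\mathbb C\to\mathbb C^{q+1}$ and $f,\bar f:\mathbb C\to\mathbb C$, with $f(0)=\bar f(0)=0$, such that

$$\Phi=G\circ f,\qquad\bar\Phi=G\circ\bar f,\qquad f=\bar f\circ h\ \text{ on }\mathbb R.\tag{6}$$

The construction is Weierstrass's analytic configuration (Weyl, 1955). Eremenko & Rubel (1996) study related common factors of entire functions.

By local normalization of curves (Chirka, 1989, §6), every nonconstant holomorphic germ into $\mathbb C^{q+1}$ is an injective holomorphic germ composed with a scalar holomorphic germ. The injective germ is unique up to reparametrization.

Let $\mathcal R$ be the set of injective germs modulo reparametrization. Each injective holomorphic map of a disc supplies a chart, which sends a point to the germ at that point. The space $\mathcal R$ is Hausdorff, because two distinct irreducible curve germs with the same centre meet locally only there. Its components are thus Riemann surfaces, and the map sending a germ to its centre is holomorphic.

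Both $\Phi$ and $\bar\Phi$ lift to holomorphic maps $\pi,\bar\pi:\mathbb C\to\mathcal R$. Since $\Phi=\bar\Phi\circ h$ in a complex neighbourhood of zero, $\pi=\bar\pi\circ h$ there. The lifts therefore take values in the same component.

That component is not compact, because the centre map is nonconstant. By Liouville's theorem it is not covered by a disc. Its universal cover is therefore $\mathbb C$. Lift $\pi$ and $\bar\pi$ to this cover through a common base point, which we take to be zero. This gives $f$ and $\bar f$, and $G$ is the covering map followed by the centre map. The last identity in (6) extends from a neighbourhood of zero to $\mathbb R$ by analyticity. Write $G_0$ for the first coordinate of $G$.

**Step 2: a polynomial $f$ is linear.** If $\deg f\ge2$, the mean of the roots of $f(u)=w$ does not depend on $w$. Hence $f$ maps some closed right half-plane onto $\mathbb C$. As $L=G_0\circ f$ is bounded on that half-plane, $G_0$ is constant, a contradiction.

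**Step 3: if $f$ is transcendental, then $G$ is polynomial.** By F1, $G_0$ has order zero. The image under $f$ of a right half-plane is connected and $G_0$ is bounded on it. By F2, $f$ is bounded on every right half-plane.

By F3, $\log M(r_k,f)\ge cr_k$ for some $c>0$ and some $r_k\to\infty$. A transcendental coordinate $G_i$ would satisfy $\log M(s,G_i)/\log s\to\infty$. Then F1 would give $r_k^{-1}\log M(2r_k,\Phi_i)\to\infty$, contradicting exponential type.

**Step 4: a transcendental $f$ is exponential.** Let $d=\deg G_0$, $v={\rm ess\,sup}\,\rho$ and $b=v/d$. The function

$$D(u)=E[\{\psi(v)-\psi(\rho)\}e^{-u\rho}]$$

is a linear combination of the coordinates of $\Phi$, and hence a polynomial in $f$. As $u\to-\infty$, we have $|f|\asymp L^{1/d}\to\infty$ and $D/L\to0$. The degree of that polynomial is therefore at most $d-1$, and $D(u)=O(e^{(v-b)|u|})$.

The integrand of $D$ is positive on $\{\rho<v\}$, so $P(v-b<\rho<v)=0$. It follows that $P(\rho=v)>0$ and

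$$L(u)=P(\rho=v)e^{-vu}\{1+O(e^{b\,{\rm Re}\,u})\}\qquad({\rm Re}\,u\le0).$$

Write $G_0(w)=c_dw^d\{1+O(1/|w|)\}$. On a far left half-plane we obtain $|f(u)|\asymp e^{-b\,{\rm Re}\,u}$ and

$$\{f(u)e^{bu}\}^d=c_d^{-1}P(\rho=v)\{1+O(e^{b\,{\rm Re}\,u})\}.$$

By connectedness, $f(u)e^{bu}=c_*+O(e^{b\,{\rm Re}\,u})$ there, for a single $d$th root $c_*\ne0$. So $f(u)-c_*e^{-bu}$ is bounded on this half-plane. It is bounded on the complement by Step 3. Liouville's theorem gives $f(u)=c_*(e^{-bu}-1)$.

**Step 5.** Steps 2–4 apply equally to $\bar f$. If both $f$ and $\bar f$ are linear, so is $h$. Otherwise $G$ is polynomial, and then both are transcendental, because $L$ and $\bar L$ are. In that case (6) reads

$$c_*(e^{-bu}-1)=\bar c_*(e^{-\bar bh(u)}-1).$$

Letting $u\to\infty$ gives $c_*=\bar c_*$, and hence $h(u)=bu/\bar b$. ∎

### Proof of Theorem 1

Let $\Phi_z$ be the transform of $(\rho,X)$ given $Z=z$. This pair is admissible, since $\gamma_0^{\rm T}X=\log\rho-\beta_0^{\rm T}z$. It is also admissible under the assumptions of (iii).

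By C2, the observed law determines $P(T\ge t\mid Z)$ for $t\le\tau$. By (2) and C2,

$$E\{\tilde XY(t)\mid Z\}/E\{Y(t)\mid Z\}=E(X\mid T\ge t,Z).$$

Two specifications with the same observed law therefore satisfy, for almost every $z$,

$$\Phi_z\{\Lambda_0(t)\}=\bar\Phi_z\{\bar\Lambda(t)\},\qquad0\le t\le\tau.\tag{7}$$

Lemma 1 gives $\bar\Lambda=c\Lambda_0$, where $c=\bar\Lambda(\tau)/\Lambda_0(\tau)$ does not depend on $z$. By uniqueness of Laplace transforms, $(\rho,Z)$ and $(c\bar\rho,Z)$ have the same law, and

$$E(X\mid\rho=v,Z=z)=E(\bar X\mid c\bar\rho=v,Z=z)\quad\text{a.e.}\tag{8}$$

*Proof of (i).* Put $V^\dagger=E(V\mid\rho,Z)$. Then $\theta_0^{\rm T}V^\dagger=\log\rho$, while (8) gives $\bar\theta^{\rm T}V^\dagger=\log\rho-\log c$. Hence $\bar\theta-\theta_0\in\ker\Gamma$, and $c=1$ if $\bar\theta=\theta_0$.

Conversely, let $d\in\ker\Gamma$, so that $d^{\rm T}V^\dagger$ equals a constant $k$. Keep $(T,C,Z,\tilde X)$ unchanged and set

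$$\bar X=E(X\mid\rho,Z),\qquad\bar\theta=\theta_0+d,\qquad\bar\Lambda=e^{-k}\Lambda_0.$$

The pairs $(\bar X,Z)$ and $(\rho,Z)$ generate the same $\sigma$-field, so (1), C1 and C2 hold. The law of $(T,C)$ given $V$ depends only on $(\rho,Z)$. Thus $E(\tilde X\mid\bar X,Z,T,C)=E(X\mid\rho,Z,T,C)=\bar X$, which is (2).

*Proof of (ii).* If $\gamma_0\ne0$, then $V^\dagger=V$ and (i) applies. The case $\bar\gamma\ne0$ is symmetric. If both vanish, then $(\bar\beta-\beta_0)^{\rm T}Z$ is constant, so $\bar\beta=\beta_0$ and $c=1$.

*Proof of (iii).* In each specification the covariate equals the corresponding conditional mean in (8). Hence $(X,Z,\rho)$ and $(\bar X,Z,c\bar\rho)$ have the same law. So $r=c\bar r$ almost everywhere, and by continuity on the support of $V$. ∎

### Proof of Theorem 2

The functions averaged in $\hat m$ form classes of bounded uniform entropy integral with square-integrable envelopes. Also $EY(\tau)>0$. The maximal inequality (van der Vaart & Wellner, 1996, Theorem 2.14.1), with integration by parts for $\hat S$, gives $\sup|\hat m-m_0|=O_p(n^{-1/2})$. The fitted function $m$ therefore obeys the same bound. These bounds are uniform over $\mathcal P$.

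*Proof of (i).* Take any triples $(\theta_k,F_k,\Lambda_k)\in\mathcal M$ whose functions $m$ converge uniformly to $m_0$. Along a subsequence, $\theta_k\to\bar\theta$, $F_k\to\bar F$ weakly and $\Lambda_k\to\bar\Lambda$ pointwise. The limit triple reproduces $m_0$, and continuity of $m_0$ forces $\bar\Lambda$ to be continuous.

Uniqueness of Laplace transforms in $s$ gives the same law of $Z$ and the identity (7). The proof of Theorem 1 then gives $\bar\theta=\theta_0$. Consistency follows.

*Proof of (ii), upper bound.* Consider two triples in $\mathcal M_1$ whose functions $m$ differ by at most a small $\epsilon$. Define $\Phi$ using $\rho=e^{\gamma X}/E(e^{\gamma X})$, absorb the normalizing constant into $\Lambda$, and treat the second triple likewise. The values $s=0,1$ give

$$|\Phi\{e^{\beta z}\Lambda(t)\}-\bar\Phi\{e^{\bar\beta z}\bar\Lambda(t)\}|\le K\epsilon,\qquad z=0,1.$$

After interchanging the arms if necessary, $k=e^\beta\le e^{-1/B_1}$. Put $\bar k=e^{\bar\beta}$. On a fixed interval $[0,u_0]$, the function $h=\bar L^{-1}\circ L$ then satisfies

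$$|h(ku)-\bar kh(u)|\le K\epsilon,\qquad|h(u)-u|\le Ku^2.$$

The second bound holds because $h'(0)=1$ and $h''$ is bounded.

We iterate as in the argument of Elbers & Ridder (1982). Taking $u=\epsilon^{1/2}$ gives $|k-\bar k|\le K\epsilon^{1/2}$, so $|h(ku)-kh(u)|\le K\epsilon^{1/2}$. For every integer $l\ge1$,

$$|h(u)-u|\le|h(u)-k^{-l}h(k^lu)|+|k^{-l}h(k^lu)-u|\le K(k^{-l}\epsilon^{1/2}+k^l).$$

Choose $k^l\asymp\epsilon^{1/4}$. Since $|\bar\Lambda-h\circ\Lambda|\le K\epsilon$, we obtain $|\Phi-\bar\Phi|\le K\epsilon^{1/4}$ on $[0,u_0]$.

Next let $N$ be large, and put $u_1=u_0/N$ and $y=(1-e^{-u_1\rho})/u_1$. The values of $y$ lie in a fixed compact interval in the interior of a fixed closed disc in the open right half-plane. On that disc, $\log\{-u_1^{-1}\log(1-u_1y)\}$ is holomorphic and bounded uniformly in $N$.

Expand this function and its square to degree $N$ about the centre of the disc. This approximates $\log\rho$ and $(\log\rho)^2$, to within $Ke^{-N/K}$, by sums $\sum_{i=0}^Nc_ie^{-iu_1\rho}$ with $\sum|c_i|\le(KN)^N$. Consequently the expectations of $X$, $\log\rho$, $(\log\rho)^2$ and $X\log\rho$ differ between the two triples by at most $K\{e^{-N/K}+(KN)^N\epsilon^{1/4}\}$.

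Now $\gamma={\rm Var}(\log\rho)/{\rm Cov}(X,\log\rho)$, and the denominator is at least $B_1^{-2}$ in absolute value. So $|\gamma-\bar\gamma|$ obeys a bound of the same form. Taking $\epsilon=n^{-2/5}$ and $N=\lfloor\log n/(20\log\log n)\rfloor$ proves the upper bound.

*Proof of (ii), lower bound.* We match moments by duality, in the manner of Lepski, Nemirovski, & Spokoiny (1999). For $f(x)=P(e^x)+xQ(e^x)$, with polynomials $P$ and $Q$ of degree at most $N$, we claim that

$$\int_1^2|Q(e^x)|\,dx\le K^N\int_1^2|f(x)|\,dx.\tag{9}$$

Let $s=\pm1/(6N)$ and $\zeta_k=e^{ks}$, and let $l_0,\ldots,l_N$ be the Lagrange polynomials for these nodes. The polynomial

$$\Pi(\zeta)=\sum_{k=0}^N\frac{(\zeta-\zeta_k)l_k(\zeta)^2}{s\zeta_k}=\sum_{i=0}^{2N+1}c_i\zeta^i$$

satisfies $\Pi(\zeta_k)=0$ and $s\zeta_k\Pi'(\zeta_k)=1$. Therefore $\sum_ic_if(x+is)=Q(e^x)$.

Since $|\zeta_k-\zeta_l|\ge|k-l|/(8N)$, the absolute coefficients of $l_k$ sum to at most $(24N)^N/\{k!(N-k)!\}\le(48e)^N$. Hence $\sum|c_i|\le K^N$. Using $s>0$ on $[1,3/2]$ and $s<0$ on $[3/2,2]$ keeps all arguments in $[1,2]$ and proves (9).

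By (9) and the Hahn–Banach theorem, there is a function $\chi$ with $\|\chi\|_\infty\le K_1^N$, where $K_1\ge1$, such that for $0\le k\le N$,

$$\int_1^2e^{kx}\chi(x)\,dx=0,\qquad\int_1^2xe^{kx}\chi(x)\,dx=\int_1^2xe^{kx}\,dx.$$

Put $\delta=K_1^{-N}/2$. In the first specification, let $\gamma=1$ and let $\gamma X$ be uniform on $[1,2]$. In the second, let $\gamma=1+\delta$ and let $\gamma X$ have density $1+\delta\chi$ on $[1,2]$. Then $E(e^{k\gamma X})$ and $E(Xe^{k\gamma X})$ agree for all $k\le N$.

In both specifications take $\beta=1$, $\Lambda(t)=t/\tau$ and $C=\tau$, and let $\tilde X\in\{1/2,3\}$ satisfy (2). Both belong to $\mathcal P$. With respect to a fixed finite measure, the observed density is

$$\tfrac12E\{P(\tilde X=w\mid X)\rho^\Delta e^{-\Lambda(t)\rho}\},\qquad\rho=e^{z+\gamma X}.$$

Here $P(\tilde X=w\mid X)$ is the same affine function of $X$ in both. Expanding in $\rho$ through degree $N$ shows that the total variation distance is at most $K^N/N!$.

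For $N=\lceil2\log n/\log\log n\rceil$ this is $o(1/n)$, so the distance between the laws of the samples tends to zero. The two values of $\gamma$ differ by $\delta>2\delta_n(c_2)$ for large $c_2$, which proves the lower bound. ∎

### Proof of Theorem 3

Let $\mathbb H$ be the Hilbert space with the norm in (5). Let $\mathbb D$ be the space of $d=(d_\beta,d_\alpha,d_2,d_3,\ldots)$ with

$$\|d\|^2=|d_\beta|^2+|d_\alpha|^2+\sum_{j\ge2}R^{-2j}d_j^2,$$

and set $d_0=d_1=0$. Since $R>B$, $\Theta$ is compact in $\mathbb D$.

The population version of (4) is

$$\Psi_j(\vartheta)=\sum_{k\ge0}\frac1{k!}(\mu_j\mu_kP_{jk}-\mu_{j+k}Q_{jk}).\tag{10}$$

Here, with $W_k=\Delta_1Y_2(\tilde T_1)e^{\beta^{\rm T}Z_2}(\alpha^{\rm T}\omega_2)^k$,

$$P_{jk}=E\{W_kw_{1j}w_{2k}H(\tilde T_1,Z_1,\omega_1)\},\qquad Q_{jk}=E\{W_kw_{2,j+k}H(\tilde T_1,Z_2,\omega_2)\}.$$

These coefficients are entire in $(\beta,\alpha)$. As $E(w_j)=1$, their norms are at most $K^{k+1}$ on any fixed polydisc. Thus (10) is the sum of a bounded bilinear map and a bounded linear map in $\mu$. Both have norm at most $Ke^{KR}$ and depend holomorphically on $(\beta,\alpha)$. So $\Psi:\mathbb D\to\mathbb H$ is smooth. Write $\dot\Psi$ for its derivative at $\vartheta_0$.

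For a second representation, put $\gamma=\alpha/E|X|$, $r_j=\mu_j/\mu_j^\circ$ and $G(x)=\sum_kr_kx^k/k!$. The function $G$ is entire, and $E(g_j\mid X,Z,T,C)=A^jG^{(j)}(\gamma^{\rm T}X)$. With $s_0(t)=E\{Y(t)\rho\}$, model (1) gives

$$\Psi_j(\vartheta)=-r_j\int_0^\tau s_0(t)E\big[H(t,Z,\omega)Y(t)A^j\rho\{f_j-\ell(t)\}\big]\,d\Lambda_0(t),\tag{11}$$

where

$$f_j=\frac{e^{\beta^{\rm T}Z}G^{(j)}(\gamma^{\rm T}X)}{r_j\rho},\qquad\ell(t)=\frac{E\{Y(t)\rho f_0\}}{s_0(t)}.$$

At $\vartheta_0$ we have $f_j=\ell=1$, so $\Psi(\vartheta_0)=0$.

**Lemma 2.** *Let each $f_j$ be a bounded function of $V$, and let $\ell$ be a bounded function of $t$. If the integral in (11) vanishes for all $j\ge0$, then there is a constant $c$ such that $A^j(f_j-c)=0$ almost surely for every $j$.*

*Proof.* Define

$$a_j(u)=E(f_jA^j\rho e^{-u\rho}\mid Z,\omega),\qquad b_j(u)=E(A^j\rho e^{-u\rho}\mid Z,\omega).$$

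The vector $H$ contains all monomials, and $E\{Y(t)\mid V\}=P(C\ge t\mid Z)e^{-\Lambda_0(t)\rho}$. So for almost every $(Z,\omega)$,

$$a_j\{\Lambda_0(t)\}=\ell(t)\,b_j\{\Lambda_0(t)\}\qquad\text{for }d\Lambda_0\text{-almost every }t.$$

Fix such a value of $(Z,\omega)$. By analyticity, $a_jb_0=a_0b_j$ on $\mathbb C$.

Given $(Z,\omega)$, $\rho$ is a function of $A$. A common zero $u$ of all the $b_j$ would make every moment of the nonzero, compactly supported measure $\rho e^{-u\rho}P(dA\mid Z,\omega)$ vanish, which is impossible. Hence $a_0/b_0$ is entire.

This quotient is bounded on the real axis by $\sup|f_0|$. It is a quotient of bounded functions on the right half-plane. The same is true on the left half-plane after multiplying numerator and denominator by $e^{u\sup\rho}$. By F4 and F3 it is a constant $c$. Since $\ell=c$ almost everywhere, $c$ does not depend on $(Z,\omega)$.

Now $a_j=cb_j$, and uniqueness of Laplace transforms gives $E\{A^j(f_j-c)\mid\rho,Z,\omega\}=0$. By C4, $V$ is almost surely a function of $(\rho,Z,\omega)$, and the lemma follows. ∎

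Put $\varepsilon=\alpha_0^{\rm T}\omega$, so that $\gamma_0^{\rm T}X=\varepsilon A$. By C4, $\varepsilon$ takes finitely many nonzero values $\varepsilon_1,\ldots,\varepsilon_m$ at the farthest points of the support. The requirement on $R$ in Theorem 3 is

$$R^2\ne a_*^2+(2\pi k/\varepsilon_i)^2\qquad(k\in\mathbb Z,\ 1\le i\le m).\tag{12}$$

**Lemma 3.** *There is $c>0$ such that $\|\dot\Psi d\|\ge c\|d\|$ on $\mathbb D$ and $\|\Psi(\vartheta)\|\ge c\|\vartheta-\vartheta_0\|$ on $\Theta$.*

*Proof.* **Step 1: the zero is unique.** Suppose $\Psi(\vartheta)=0$ with $\vartheta\in\Theta$. All $r_j$ are positive and $r_0=r_1=1$. By Lemma 2, $f_0$ is constant and $G'(\gamma^{\rm T}X)=G(\gamma^{\rm T}X)$ almost surely.

If $\gamma\ne0$, the support of $\gamma^{\rm T}X$ is infinite and bounded. Then $G'=G$, and so $G=\exp$. If $\gamma=0$, then trivially $G(\gamma^{\rm T}X)=e^{\gamma^{\rm T}X}$. In both cases $f_0=\exp\{(\theta-\theta_0)^{\rm T}V\}$, and C4 gives $\theta=\theta_0$. In particular $\gamma\ne0$, so every $r_j=1$ and $\vartheta=\vartheta_0$.

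**Step 2: $\dot\Psi$ is injective.** For $d\in\mathbb D$, put $\dot r_j=d_j/\mu_j^\circ$ and $d_\theta=(d_\beta,d_\alpha/E|X|)$. Since $|\dot r_j|\le R^j\|d\|$, the function $\dot G(x)=\sum_k\dot r_kx^k/k!$ is entire. Differentiating (11) gives an integral of the same form, with $f_j$ replaced by

$$d_\theta^{\rm T}V+e^{-\gamma_0^{\rm T}X}\dot G^{(j)}(\gamma_0^{\rm T}X)-\dot r_j.$$

Suppose $\dot\Psi d=0$. The cases $j=0,1$ of the conclusion of Lemma 2 give $\dot G'=\dot G$. As $\dot G(0)=0$, we have $\dot G\equiv0$. Then $d_\theta^{\rm T}V$ is constant, and $d=0$.

**Step 3: $\dot\Psi$ has closed range.** It suffices to consider the subspace $d_\beta=d_\alpha=0$, which has finite codimension. Let $E_j$ denote expectation under the density $A^j/\mu_j^\circ$, and put

$$\nu=e^{\beta_0^{\rm T}Z}\int_0^\tau s_0(t)E\{Y(t)\mid V\}\,d\Lambda_0(t).$$

By C1–C2, $\nu$ lies between two positive constants.

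For a continuous function $\chi(A,\varepsilon)$, let $D(\chi)$ be the diagonal operator with entries $E_j(\nu\chi)$, $j\ge2$. As $j\to\infty$, the law of $X$ under $E_j$ concentrates at the farthest points of its support. Hence $D(\chi)$ is compact whenever $\chi$ vanishes at every $(a_*,\varepsilon_i)$.

Let $\mathcal S$ be the shift, $(\mathcal Sd)_j=d_{j+1}$. Let $\varphi_1,\ldots,\varphi_m$ be the Lagrange polynomials for the nodes $\varepsilon_i$; they sum to one. Each $\varphi_i(\varepsilon)$ is a polynomial in $\omega$, and hence a continuous linear functional of $H$. Applying that functional to $(\dot\Psi_jd)_{j\ge2}$ and using (10), we get the operator

$$\mathcal T_i=D(\varphi_ie^{\varepsilon A})-\sum_{k\ge0}\frac1{k!}\mathcal S^kD(\varphi_i\varepsilon^k)+\mathcal K_i.$$

The term $\mathcal K_i$ comes from differentiating the factor $\mu_k$ in (10). Its $j$th coordinate is at most $KB^j\|d\|$ in absolute value, so it is compact. The series converges in operator norm. Therefore, modulo compact operators,

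$$\mathcal T_i\equiv(e^{\varepsilon_ia_*}I-e^{\varepsilon_i\mathcal S})D(\varphi_i).$$

The operator $\mathcal S/R$ is unitarily equivalent to the backward shift on $\ell^2$. The essential spectrum of $\mathcal S$ is thus the circle $|z|=R$. By (12), $e^{\varepsilon_ia_*}-e^{\varepsilon_iz}$ has no zero on this circle. So the first factor has an inverse $\mathcal U_i$ modulo compact operators, and

$$\sum_i\mathcal U_i\mathcal T_i\equiv\sum_iD(\varphi_i)=D(1).$$

The operator $D(1)$ is invertible. Hence $\dot\Psi$ has a left inverse modulo compact operators, and its range is closed.

Steps 2 and 3 and the open mapping theorem give the first inequality. The second follows near $\vartheta_0$ by differentiability, and elsewhere by Step 1 and the compactness of $\Theta$. ∎

**Lemma 4.** *Let $\mathbb G_n=\sqrt n(\hat\Psi-\Psi)$.*

*(a) $\sup_\Theta\|\mathbb G_n\|=O_p(1)$.*

*(b) If $\vartheta_n\in\Theta$ converges in probability to $\vartheta_0$, then $\mathbb G_n(\vartheta_n)-\mathbb G_n(\vartheta_0)=o_p(1)$.*

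*(c) $\mathbb G_n(\vartheta_0)=n^{-1/2}\sum_i\eta(O_i)+o_p(1)$, where $E\eta=0$ and $E\|\eta\|^2<\infty$.*

*Proof.* Choose $\kappa_1\in(\kappa,R/B)$. Since $\|A\|_{2j}/\|A\|_j\to1$, independence and C5 give $\|w_j\|_2\le K\kappa_1^j$.

The function $\hat\Psi$ has the form (10) with empirical coefficients $\hat P_{jk}$ and $\hat Q_{jk}$. The nonnegative weights $\hat w_{ij}$ have average at most one, so these coefficients also have norm at most $K^{k+1}$.

Let $\tilde P_{jk}$ be the V-statistic that uses $w$ in place of $\hat w$, and put $\bar w_j=n^{-1}\sum_iw_{ij}$. Then

$$\hat P_{jk}-P_{jk}=(\tilde P_{jk}-P_{jk})+(1-\bar w_j\bar w_k)\hat P_{jk}.$$

Apply the variance bound for Hilbert-valued U-statistics to the first term, and the Cauchy–Schwarz inequality to its diagonal and to the second term. This gives

$$E\|\hat P_{jk}-P_{jk}\|\le K^{k+1}\kappa_1^{j+k}n^{-1/2}.$$

The same argument applies to $\hat Q_{jk}$. The bounds hold at each point of a fixed complex polydisc. By Cauchy's formula, they also hold for the expected suprema over $\mathcal B$ of the errors and of their gradients.

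The $(j,k)$ term of $\mathbb G_n$ therefore has expected supremum norm in $\mathbb H$ at most $(\kappa_1B/R)^jK^{k+1}/k!$. This is summable, which proves (a) and reduces (b) and (c) to a single term.

For a single term, (b) follows from the bounds on the error and its gradient, and (c) follows from Hoeffding's projection and the delta method. The resulting influence function has $L^2$ norm bounded by the same summable quantity. The sum of these functions is $\eta$. ∎

We now complete the proof along the lines of Pakes & Pollard (1989). An extra step is needed because $\Theta$ has empty interior.

By Lemmas 3 and 4,

$$c\|\hat\vartheta-\vartheta_0\|\le\|\Psi(\hat\vartheta)\|\le2\sup_\Theta\|\hat\Psi-\Psi\|+o_p(n^{-1/2}).$$

So $d_n=\sqrt n(\hat\vartheta-\vartheta_0)=O_p(1)$. Put $G_n=\mathbb G_n(\vartheta_0)$. For any random $d=O_p(1)$ with $\vartheta_0+d/\sqrt n\in\Theta$, Lemma 4 and differentiability give

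$$\sqrt n\,\hat\Psi(\vartheta_0+d/\sqrt n)=G_n+\dot\Psi d+o_p(1).$$

The unconstrained minimizer of $\|G_n+\dot\Psi d\|$ is $d_n^*=-(\dot\Psi^*\dot\Psi)^{-1}\dot\Psi^*G_n$. By Lemma 4(c) and the central limit theorem in Hilbert space, $d_n^*$ is tight.

Let $\pi_J$ set the coordinates $d_j$ with $j>J$ to zero. We have $1/2<\mu_j^\circ<B^j$, and $(\beta_0,\alpha_0)$ is interior to $\mathcal B$. So for each fixed $J$, the point $\vartheta_0+\pi_Jd_n^*/\sqrt n$ lies in $\Theta$ with probability tending to one.

Compare the criterion at this point with its value at $\hat\vartheta$. Since $G_n+\dot\Psi d_n^*$ is orthogonal to the range of $\dot\Psi$,

$$\|\dot\Psi(d_n-d_n^*)\|^2\le\|\dot\Psi(\pi_Jd_n^*-d_n^*)\|^2+o_p(1).$$

Let $n\to\infty$ and then $J\to\infty$. Tightness and Lemma 3 give $d_n-d_n^*=o_p(1)$. Thus $\hat\vartheta$ has influence function $\zeta=-(\dot\Psi^*\dot\Psi)^{-1}\dot\Psi^*\eta$.

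Finally, $E|\tilde X|=E|X|$ by (3). By the delta method, $\hat\theta$ has the square-integrable influence function

$$\begin{pmatrix}\zeta_\beta(O)\\[2pt] \big\{\zeta_\alpha(O)-\gamma_0(|\tilde X|-E|X|)\big\}\big/E|X|\end{pmatrix}.\tag{13}$$

The central limit theorem completes the proof. ∎
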